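\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\new}{\mathrm{new}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\title{The scaling limit of convolutional ReLU networks\\ with depth proportional to the number of channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random fully connected ReLU networks with depth proportional to width obey well-known limit laws. Such laws have been missing for convolutional networks, where weight sharing couples the gates at different pixels. We derive them for He-initialized networks with $n$ channels, depth $tn$ and circular padding. We obtain: (i) a log-normal limit for the squared norm of the activations, with log-variance $5t$ for every input, filter size and image size; (ii) the joint limit of activations and Jacobian, in which the squared response to one pixel is log-normal with log-variance $t$, five times less than in a fully connected network; (iii) the limit of $n$ times the angle between two hidden representations, which is an explicit functional of Brownian motion with a gamma equilibrium of mean $3\pi$. Results (ii) and (iii) hold for non-degenerate images whose side diverges and is at most $n^{1/2-\delta}$. The exponent $1/2$ cannot be increased in (iii).
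\end{abstract}

\section{Introduction}

The law of a neural network with random weights is the starting point of gradient descent and the prior of Bayesian learning. It determines whether signals and gradients survive many layers, and whether different inputs can still be told apart at the last one.

At fixed depth and infinite width this law is Gaussian (Neal, 1996; Novak et al., 2019). The approximation deteriorates with depth, since each layer of width $n$ adds a fluctuation with variance of order $1/n$. Deep networks are therefore better described by the \emph{proportional limit}, in which depth and width diverge at a fixed ratio $t$. For fully connected ReLU networks, Hanin and Nica (2020) proved that the squared norm of the Jacobian applied to a unit vector becomes log-normal, with log-variance $5t$. The squared norm of the activations has the same limit.

The proof uses a symmetry that allows the gates to be replaced by independent coin flips. Convolutions break this symmetry: one filter sets the gates at all pixels, and their joint law depends on the whole feature map. It is not even clear what should replace the width. The number of channels, the fan-in and the number of neurons are all candidates, and they differ by large factors.

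Here we compute the proportional limit of the standard convolutional ReLU network, with no modification of the activation function or of the initialization. Activations, Jacobian and angles turn out to be explicit functionals of two independent Brownian motions.

\subsection{Informal statement of the results}

Let $n$ be the number of channels and $tn$ the depth.

\medskip
\emph{Take-home message 1: For the activations, the effective width is the number of channels.}

The squared norm of the last feature map is log-normal with log-variance $5t$, as in a fully connected network of width $n$. The size of the image plays no role, even if it grows arbitrarily fast with $n$ (\textbf{Proposition~\ref{prop:act}}).

\medskip
\emph{Take-home message 2: For the Jacobian, averaging over pixels removes exactly four fifths of the log-variance.}

The squared response to a change in one pixel has log-variance $t$. The noise that remains is the random number of active channels. In a general direction the limit is a weighted sum of two correlated log-normal variables (\textbf{Proposition~\ref{prop:jac}}).

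\medskip
\emph{Take-home message 3: The angle between two inputs follows a stochastic logistic equation.}

With infinitely many channels, the angle at layer $\ell$ decays like $3\pi/\ell$. In a fully connected network, finite width accelerates this decay. In a convolutional network the correction has the opposite sign, and $n$ times the angle converges to a diffusion with a gamma equilibrium (\textbf{Proposition~\ref{prop:angle}}).

\subsection{Related work}

Hanin (2018) and Hanin and Rolnick (2018) identified the depth-to-width ratio as the parameter that controls fluctuations in fully connected ReLU networks, and Hanin and Nica (2020) obtained the log-normal law. Proportional limits were then derived for residual networks (Li et al., 2021), for activations shaped to be nearly linear (Li et al., 2022), for shaped attention (Noci et al., 2023) and for linear networks with several outputs (Bassetti et al., 2024). Kogler et al.\ (2026) prove limit theorems for leaky ReLU networks of fixed width.

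The $3\pi/\ell$ decay of the angle at infinite width is due to Hayou et al.\ (2019). Jakub and Nica (2024) computed its finite-width correction in fully connected networks, and Li and Nica (2024) derived a stochastic differential equation for the rescaled angle. These two papers and Hanin and Nica (2020) are the closest to ours. We compare the formulas in Section~\ref{sec:fc}.

For convolutional networks, the Gaussian limit at fixed depth was established by Novak et al.\ (2019) and Garriga-Alonso et al.\ (2019), and its large deviations by Bassetti et al.\ (2026). Xiao et al.\ (2018) study large depth after the number of channels has been sent to infinity. For linear networks with finitely many channels, Bassetti et al.\ (2025) write the prior as a Gaussian mixture whose covariance is built by alternating Wishart steps with averages over translations. We use a two-step description of the same kind, run forward and with a ReLU sample covariance in place of the Wishart matrix. Matveev et al.\ (2026) report experiments on convolutional tanh networks under joint scaling of depth and channels. We know of no earlier limit law for convolutional ReLU networks in this regime.

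\subsection{Fast and slow variables in the proportional limit}

The proof is an instance of the classical averaging principle. Within $o(n)$ layers, the ReLU aligns the feature vectors at different pixels, so that each channel is either active almost everywhere or inactive almost everywhere. On the same time scale, the convolution makes local inner products nearly constant in space.

Over order $n$ layers, the feature map is thus a spatially constant part plus a small perturbation. The constant part is subject to the noise of a fully connected network. The perturbation is spread over many Fourier modes, so most of its noise averages out. The main difficulty is to show that it becomes and stays spread out, although the gates couple the modes at the same order as the noise does.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
$n$ & number of channels in each hidden layer\\
$G$, $S$, $d$ & pixel grid, its side and its dimension\\
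$M$ & side of the filters\\
$H_\ell X$, $J_\ell$ & feature map at layer $\ell$ and its Jacobian in the input\\
$T_s$, $\A$ & translation by $s$ and average over a patch\\
$\ip{v}{v'}$, $[v,v']$ & global and local inner products\\
$Q_t$, $\Gamma_t$, $\Theta_t$ & limit processes for activations, Jacobian and angle
\end{tabular}
\caption{Table of notations}
\end{table}

\section{Problem setting}

\subsection{Convolutional ReLU networks}

Fix $d\ge1$ and $M\ge2$. The pixels form the torus $G=(\ZZ/S\ZZ)^d$, and the filter offsets are $\mathcal M=\{0,\dots,M-1\}^d$. Centring the filters would only translate the feature maps. We write $\av$ for the average over $G$ and set
\[
(T_sf)(x)=f(x+s),\qquad \A f=M^{-d}\sum_{m\in\mathcal M}T_mf .
\]
A feature map with $k$ channels is a function $v:G\to\RE^k$. The global and local inner products of two feature maps are
\[
\ip{v}{v'}=\av(v\cdot v'),\qquad [v,v']=\A(v\cdot v').
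\]
We put $\|v\|^2=\ip vv$ and $[v]=[v,v]$. Thus $[v,v'](x)$ is the inner product of the \emph{patches} $M^{-d/2}(v(x+m))_{m\in\mathcal M}$ and $M^{-d/2}(v'(x+m))_{m\in\mathcal M}$, and $\av[v,v']=\ip v{v'}$.

A random filter $W=(W_m)_{m\in\mathcal M}$ consists of independent standard Gaussian vectors in $\RE^k$. It produces the Gaussian field
\begin{equation}\label{eq:field}
Wv(x)=M^{-d/2}\sum_{m\in\mathcal M}W_m\cdot v(x+m),\qquad
\E\,Wv(x)\,Wv'(x+s)=[v,T_sv'](x).
\end{equation}
With $\phi(z)=\max(z,0)$ and independent filters $W^1,\dots,W^n$, a layer and its derivative are
\[
\Phi(v)=\sqrt{2/n}\,\big(\phi(W^pv)\big)_{p=1}^n,\qquad
\Phi'(v)w=\sqrt{2/n}\,\big(\one\{W^pv>0\}\,W^pw\big)_{p=1}^n .
\]
The weights have variance $2/(nM^d)$. Up to a deterministic factor in the first layer, this is the initialization of He et al.\ (2015). The network is $H_\ell=\Phi_\ell\circ\dots\circ\Phi_1$, with independent layers. It is positively homogeneous and commutes with translations. Its Jacobian $J_\ell$ at an input $X$ is defined by the chain rule and satisfies $J_\ell X=H_\ell X$.

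\subsection{Proportional limit}

We fix $\tau>0$, let $n\to\infty$ and consider the layers $\ell=\lfloor nt\rfloor$ with $0\le t\le\tau$. The side $S$ and the inputs may depend on $n$. The symbol $\Rightarrow$ denotes convergence in law of processes on $[0,\tau]$, in the Skorokhod topology.

Our first result needs no assumption. For the others we take a fixed number $P$ of inputs $X^1,\dots,X^P$ of unit norm, and assume that for some fixed $\delta\in(0,1/10)$:
\begin{enumerate}[label=(A\arabic*)]
\item $S\to\infty$ and $S\le n^{1/2-\delta}$;
\item $\delta\le[X^\mu](x)\le1/\delta$ for all $\mu$ and $x$;
\item whenever $(\mu,s)\ne(\mu',s')$, the patches of $T_sX^\mu$ and $T_{s'}X^{\mu'}$ at $x$ make an angle of at least $n^{-1+\delta}$ for at least a fraction $\delta$ of the pixels $x$.
\end{enumerate}
Condition (A3) excludes, for example, constant images, on which the network acts as a fully connected one. Images with independent uniform $\pm1$ pixels satisfy (A2) and (A3) with probability tending to one.

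\section{Results}

The limits are built from two independent standard Brownian motions $B$ and $B'$. Set
\begin{equation}\label{eq:limits}
\Gamma_t=e^{B'_t-t/2},\qquad R_t=e^{B_t+t},\qquad Q_t=\Gamma_t/R_t^2 .
\end{equation}
Then $\log Q_t$ is a Brownian motion with drift $-5/2$ and variance $5$ per unit time. All proofs are in Appendix~\ref{app}.

\subsection{Log-normal law for the activations on images of any size}

\begin{proposition}\label{prop:act}
\textbf{(limit of the activations)}
For any sequence of sides $S\ge1$ and any sequence of inputs $X$ of unit norm,
\[
\|H_{\lfloor nt\rfloor}X\|^2\Rightarrow Q_t .
\]
\end{proposition}

\begin{remark}
Add the readout $f(X)=|G|^{-1/2}\sum_xV(x)\cdot H_{\lfloor n\tau\rfloor}X(x)$, with standard Gaussian weights $V$. Then $f(X)$ converges in law to $\sqrt{Q_\tau}$ times an independent standard Gaussian. The limiting prior is a log-normal mixture of Gaussians, however many pixels the readout sums over.
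\end{remark}

\subsection{Joint law of the activations and the Jacobian}

\begin{proposition}\label{prop:jac}
\textbf{(limit of the Jacobian)}
Assume {\rm(A1)--(A3)}, and let $J_\ell$ be the Jacobian at $X^1$. Let $u$ be any sequence of unit directions with $\ip u{X^1}\to c_*$. With $\ell=\lfloor nt\rfloor$, the following hold jointly:
\[
\|H_\ell X^\mu\|^2\Rightarrow Q_t\quad(\mu=1,\dots,P),\qquad
\ip{J_\ell u}{H_\ell X^1}\Rightarrow c_*Q_t,
\]
\[
\|J_\ell u\|^2\Rightarrow c_*^2\,Q_t+(1-c_*^2)\,\Gamma_t .
\]
Moreover, for each $t$, the mean of $\|J_\ell u\|^2$ over an orthonormal basis of the input space converges in law to $\Gamma_t$.
\end{proposition}

If $u$ is supported on one pixel, then $c_*=0$ by (A2), and the limit is $\Gamma_t$. The last statement says that the mean squared singular value of the Jacobian has the same limit.

\begin{remark}\label{rem:norm}
Dividing the feature map by its norm after every layer gives the map $X\mapsto H_\ell X/\|H_\ell X\|$. By Proposition~\ref{prop:jac}, the norm of its derivative in a unit direction orthogonal to $X^1$ converges to $R_t=e^{B_t+t}$. Normalizing the activations therefore makes the derivative grow exponentially in $t$.
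\end{remark}

\subsection{Exact law of the angle between two inputs}

\begin{proposition}\label{prop:angle}
\textbf{(limit of the angles)}
Assume {\rm(A1)--(A3)}. Jointly with the limits in Proposition~\ref{prop:jac}, for all $\mu\ne\mu'$,
\[
\frac{1}{n\,\angle(H_{\lfloor nt\rfloor}X^\mu,H_{\lfloor nt\rfloor}X^{\mu'})}
\ \Rightarrow\ \frac1{\Theta_t}:=\frac1{3\pi R_t}\int_0^tR_s\,ds .
\]
The process $\Theta$ starts from $+\infty$ and solves
\begin{equation}\label{eq:sde}
d\log\Theta_t=\Big(1-\frac{\Theta_t}{3\pi}\Big)dt+dB_t .
\end{equation}
As $t\to\infty$, $\Theta_t$ converges in law to the gamma distribution with shape $2$ and scale $3\pi/2$.
\end{proposition}

The limit is the same for all pairs, and it does not depend on the inputs, on $M$ or on $d$. The normalized representations thus form, to leading order, a regular simplex with random side $\Theta_t/n$. For small $t$ we have $\Theta_t\sim3\pi/t$, which is the infinite-width decay.

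\section{Discussion and conclusions}

We have obtained the joint proportional limit of activations, Jacobian and angles in a convolutional ReLU network. We close by relating it to the fully connected case and by describing its range of validity.

\subsection{Connection with fully connected networks}\label{sec:fc}

The constant $5$ of Hanin and Nica (2020) is $\Var(2\phi(g)^2)$ for a standard Gaussian $g$. It splits as $1+4$. The first part, $\Var(2\cdot\one\{g>0\})$, comes from the number of active units, and the second from their values. In a convolutional network the activations are subject to both parts, and a perturbation spread over many frequencies only to the first. This gives the factorization $Q=\Gamma/R^2$ in \eqref{eq:limits}.

Both $Q_t$ and $\Gamma_t$ have mean one, so the one that fluctuates less is typically larger. This is the origin of the positive drift in \eqref{eq:sde}. In our variables, the fully connected equation of Li and Nica (2024) reads
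\[
d\log\Theta_t=\Big(-1-\frac{\Theta_t}{3\pi}\Big)dt+\sqrt2\,dB_t ,
\]
and its solution decays exponentially. Convolution changes the constant drift from $-1$ to $+1$.

\subsection{From moderate to large images}

The exponent $1/2$ in (A1) cannot be increased in Proposition~\ref{prop:angle}. Let $S$ be even with $S/\sqrt n\to\infty$, and take two typical $\pm1$ images. Multiply the first by $\sqrt{2-\eta}$ on one half of the torus and by $\sqrt\eta$ on the other half, and do the opposite with the second. Conditions (A2) and (A3) hold for small $\delta$. By \eqref{eq:field}, $\E|H_\ell X|^2=\A^\ell|X|^2$ pointwise. For $\ell\le\tau n$, the kernel of $\A^\ell$ has spread $O(\sqrt n)=o(S)$, so
\[
\E\ip{H_\ell X^1}{H_\ell X^2}\le\av\sqrt{\A^\ell|X^1|^2\,\A^\ell|X^2|^2}\longrightarrow\sqrt{\eta(2-\eta)} .
\]
The inner product is non-negative. By Proposition~\ref{prop:act}, each of the two norms has a positive limit whose law does not depend on $\eta$. For small $\eta$ and large $n$, Markov's inequality then shows that the angle at layer $\lfloor n\tau\rfloor$ exceeds $\pi/3$ with probability at least $1/2$.

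We do not determine the limit of the Jacobian on such large images. We also do not treat zero padding, strides or biases. The gamma law is an iterated limit, with $n,S\to\infty$ before $t\to\infty$.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary facts}

All layer indices are at most $\tau n$, and $\E_\ell$ denotes expectation given the first $\ell$ layers. The constants $c,C>0$ depend only on $d,M,P,\delta,\tau$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. All such bounds below are uniform, so we may intersect polynomially many of these events. We put $\lambda=n^{-1/2}\log n$.

For $\gamma\in[0,\pi]$ let $\psi(\gamma)=(\sin\gamma-\gamma\cos\gamma)/\pi$ and $\omega=1-\cos\gamma$. Since $\psi'(\gamma)=\gamma\sin\gamma/\pi$,
\begin{equation}\label{eq:psi}
c\,\omega^{3/2}\le\psi\le C\omega^{3/2},\qquad \psi\le\omega/2,\qquad \psi=\frac{\gamma^3}{3\pi}+O(\gamma^5).
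\end{equation}

\begin{enumerate}[label=(P\arabic*)]
\item \emph{Gaussian integrals over a wedge.}
Let $g,\eta,A,A'$ be centred and jointly Gaussian, with $g,\eta$ independent and standard. Put $A_g=\E Ag$ and $A_\eta=\E A\eta$, and similarly for $A'$. For $r,r'>0$ let $z=rg$, $z'=r'(g\cos\gamma+\eta\sin\gamma)$ and $\D=\{zz'<0\}$. By symmetry under a global sign change,
\[
2\E[\one_{z>0}AA']=\E AA',\qquad
2\E[\one_{z>0}\one_{z'>0}AA']=\E AA'-\E[AA'\one_\D].
\]
On $\D$, the vector $(g,\eta)$ is a multiple of $(-\sin t,\cos t)$ with $0<t<\gamma$. Polar coordinates give $\PP(\D)=\gamma/\pi$ and
\begin{align}
\E[A^2\one_\D]&\le(2\gamma/\pi)\,\E A^2,\label{eq:w1}\\
\E[Az'\one_\D]&=r'\big(A_\eta\,\gamma\sin\gamma/\pi-A_g\,\psi(\gamma)\big),\label{eq:w2}\\
\E[AA'\one_\D]&=\frac\gamma\pi\big(\E AA'-A_gA'_g+A_\eta A'_\eta\big)+O(\gamma^2)\|A\|_{L^2}\|A'\|_{L^2}.\label{eq:w3}
\end{align}
Taking $A=z$ in \eqref{eq:w2} gives the formula of Cho and Saul (2009),
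\begin{equation}\label{eq:cs}
2\E\phi(z)\phi(z')=\E zz'+rr'\psi(\gamma).
\end{equation}

\item \emph{Concentration.}
Call $\xi$ a \emph{layer fluctuation} if, given the previous layers, it is an average of $n$ independent centred variables with sub-exponential norm at most $C$. Its conditional moment generating function is at most $e^{Cs^2/n}$ for $|s|\le cn$ (Vershynin, 2018, Section 2.7). By Chernoff's bound, a sum of layer fluctuations over $k$ consecutive layers is w.o.p.\ at most $\sqrt k\,\lambda$ in absolute value.

\item \emph{Products.}
Let $\xi_\ell$ be layer fluctuations. By Taylor's formula and the bound $\E_\ell\xi_\ell^4\le C/n^2$,
\[
\log\prod_{k<\ell}(1+\xi_k)=\sum_{k<\ell}\xi_k-\frac12\sum_{k<\ell}\E_k\xi_k^2+o(1),
\]
uniformly in $\ell$, in probability. If $\sum_{k<nt}\E_k\xi_k^2\to\sigma^2t$ in probability for every $t$, the first sum converges to a Brownian motion of variance $\sigma^2$. The same holds for vectors (Ethier and Kurtz, 1986, Theorem 7.1.4).
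\end{enumerate}

\subsection{Proof for the activations}

\begin{proof}[Proof of Proposition~\ref{prop:act}]
Let $v_\ell=H_\ell X$ and $q_\ell=\|v_\ell\|^2$, so that $\E q_\ell=1$. Let $K_\ell(x,x')$ be the conditional covariance of the field $Wv_\ell$. Write
\[
K_\ell=(r_\ell\otimes r_\ell)\cos\gamma,\qquad
\Delta_\ell=(r_\ell\otimes r_\ell)\,\omega,\qquad
N_\ell=(r_\ell\otimes r_\ell)\,\psi(\gamma),
\]
where $r_\ell^2=[v_\ell]$ and $\gamma(x,x')$ is the angle between the patches at $x$ and $x'$. We measure kernels in $L^2(G\times G)$, with the uniform probability measure. The operator $\A$ acts on a kernel by translating both arguments together, and it is a contraction.

We have $K_{\ell+1}=\A\hat K$, where $\hat K(x,x')=v_{\ell+1}(x)\cdot v_{\ell+1}(x')$. This kernel is an average of $n$ conditionally independent kernels, each with mean squared norm at most $6q_\ell^2$. By \eqref{eq:cs}, its conditional mean is $K_\ell+N_\ell$. Since $\Delta_\ell=r_\ell\otimes r_\ell-K_\ell$, we get
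\begin{equation}\label{eq:delta}
\E\|\Delta_{\ell+1}\|\le\E\|\Delta_\ell-N_\ell\|+\E s_\ell+\sqrt{6/n},\qquad
s_\ell=\|r_{\ell+1}\otimes r_{\ell+1}-\A(r_\ell\otimes r_\ell)\|.
\end{equation}

\textbf{Step 1.} We bound $s_\ell$. Put $f_\ell=r_\ell^2$. Because $\Var(2\phi(g)^2)=5$, we have $\E\av|f_{\ell+1}-\A f_\ell|\le\sqrt{5/n}$. On $\ZZ$, the $k$-fold convolution of the uniform law on $\{0,\dots,M-1\}$ is unimodal with maximum $O(k^{-1/2})$. A unit shift therefore changes it by $O(k^{-1/2})$ in total variation. It follows that, for $m\in\mathcal M$, the operator $\A^{k+1}-T_m\A^k$ has norm at most $Ck^{-1/2}$ on $L^1(G)$, for every $S$. Comparing with layer $\ell-k$ gives, for $\ell\ge k$,
\[
\E\av|f_{\ell+1}-T_mf_\ell|\le(2k+1)\sqrt{5/n}+Ck^{-1/2}.
\]
Take $k=\lceil n^{1/3}\rceil$. We have
\[
s_\ell\le(\sqrt{q_\ell}+\sqrt{q_{\ell+1}})\,M^{-d}\sum_m\|r_{\ell+1}-T_mr_\ell\|,\qquad
\|r_{\ell+1}-T_mr_\ell\|^2\le\av|f_{\ell+1}-T_mf_\ell|.
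\]
By Cauchy--Schwarz, $\E s_\ell\le Cn^{-1/12}$ for $\ell\ge k$. For $\ell<k$ we use $\E s_\ell\le2$.

\textbf{Step 2.} We show that the patches align. Let $\bar\E$ denote the average over $(x,x')$ with weights proportional to $f_\ell(x)f_\ell(x')$. Let $y_\ell=\|\Delta_\ell\|/q_\ell=(\bar\E\omega^2)^{1/2}$, with $y_\ell=0$ if $q_\ell=0$. By \eqref{eq:psi}, $(\omega-\psi)^2\le\omega^2-c\omega^{5/2}$. Jensen's inequality then gives
\[
\|\Delta_\ell-N_\ell\|\le\|\Delta_\ell\|-c\,q_\ell\,y_\ell^{3/2}.
\]
Summing \eqref{eq:delta} and using $\|\Delta_0\|\le2$, we find
\begin{equation}\label{eq:align}
\frac1n\sum_{\ell<\tau n}\E\big[q_\ell\,y_\ell^{3/2}\big]\le Cn^{-1/12}.
\end{equation}

\textbf{Step 3.} The ratio $q_{\ell+1}/q_\ell=1+\xi_\ell$ is an average of $n$ independent copies of $\av(2f_\ell\,\phi(g)^2)/q_\ell$. Here $g(x)$ is standard Gaussian and $\E g(x)g(x')=\cos\gamma$. Thus $\xi_\ell$ is a layer fluctuation, and w.o.p.\ no $q_\ell$ vanishes. Since $\E(\phi(g(x))^2-\phi(g(x'))^2)^2\le C\omega$,
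\[
n\,\E_\ell\xi_\ell^2=5-O(\bar\E\omega)=5-O(y_\ell).
\]
By the expansion in (P3) and Doob's inequality, $\min_\ell q_\ell$ is bounded away from zero in probability. Hence \eqref{eq:align} and H\"older's inequality give $n^{-1}\sum_\ell y_\ell\to0$ in probability. The claim follows from (P3) with $\sigma^2=5$.
\end{proof}

\subsection{Spatial averaging}

From now on we assume (A1)--(A3). The symbol $\eps$ denotes any quantity, possibly random or dependent on the pixel, that is bounded in absolute value by $Cn^{-c}$. We use five scales, rounded up to integers:
\[
b_1=n^{1-3\delta/2},\quad b_2=n^{1-\delta},\quad \ell_0=n^{1-3\delta/4},\quad \ell_1=n^{1-\delta/2},\quad \ell_2=n^{1-\delta/4}.
\]
The non-trivial Fourier multipliers of $\A$ have modulus at most $1-c/S^2$. By (A1), for large $n$,
\begin{equation}\label{eq:mix}
|\A^kf-\av f|\le n^{-1}\av|f|\qquad\text{for }k\ge b_1 .
\end{equation}

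Since $J_\ell X^1=H_\ell X^1$, it suffices to study a unit direction $u$ orthogonal to $X^1$. Index the translates of the inputs by $i=(\mu,s)$, so that $X_i=T_sX^\mu$. At layer $\ell$, which we omit from the notation, set
\[
e_i=\frac{H_\ell X_i}{\|H_\ell X_i\|},\qquad \theta_{ij}=\|e_i-e_j\|,\qquad a_{ij}=\frac{e_i-e_j}{\theta_{ij}}\quad(i\ne j).
\]
Let $e=e_{(1,0)}$, and decompose
\begin{equation}\label{eq:dec}
J_\ell u=\rho_\ell\,w+h_\ell\,H_\ell X^1,\qquad \rho_\ell\ge0,\quad\|w\|=1,\quad\ip we=0 .
\end{equation}
We call the unit vectors $e_i$, $a_{ij}$ and $T_sw$ the \emph{directions} at layer $\ell$. This set is closed under translations and has polynomial size.

Fix a starting layer and feature maps $v_0,v_0',w_0$ determined by the network up to that layer. Propagate them through the following layers by $v_{k+1}=\Phi(v_k)$, $v'_{k+1}=\Phi(v_k')$ and $w_{k+1}=\Phi'(v_k)w_k$. A \emph{signal} is a sequence of one of the forms $v_k$, $v_k-v_k'$ or $w_k$, multiplied by a constant known at the starting layer. Each direction is the initial value of a signal. For two signals define the drift
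\[
N_k(a,a')=\E[\,a_{k+1}\cdot a'_{k+1}\mid\text{past}\,]-[a_k,a_k'] .
\]
Every signal satisfies $|a_{k+1,p}|\le\sqrt{2/n}\,|W^pa_k|$ in channel $p$, and $N_k(a,a)\le0$. Where the patches of $v_k,v_k'$ have norms $r,r'>0$ and angle $\gamma$, (P1) gives
\begin{equation}\label{eq:drifts}
N_k(v,v)=N_k(w,w)=N_k(w,v)=0,\qquad N_k(v-v',v-v')=-2rr'\psi(\gamma).
\end{equation}

\begin{lemma}\label{lem:window}
For two signals, w.o.p.\ for all $k\le\ell_2$ and at all pixels, $[a_k]\le(1+\eps)\A^k[a_0]$ and
\[
[a_k,a_k']=\A^k[a_0,a_0']+\sum_{k'<k}\A^{k-k'}N_{k'}(a,a')+\eps\sqrt{\A^k[a_0]\,\A^k[a_0']}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and $x$. Put $\mathsf m_{k'}=\A^{k-k'}[a_{k'}](x)$, and define $\mathsf m'_{k'}$ in the same way from $a'$. The sequence $\A^{k-k'}[a_{k'},a'_{k'}](x)$, $0\le k'\le k$, has conditional mean increments $\A^{k-k'}N_{k'}(a,a')(x)$. By the bound on the channels and Cauchy--Schwarz, its centred increments are $(\mathsf m_{k'}\mathsf m'_{k'})^{1/2}$ times layer fluctuations.

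Stop when $\mathsf m_{k'}>2\mathsf m_0$ or $\mathsf m'_{k'}>2\mathsf m_0'$. By (P2), the stopped sums of centred increments are w.o.p.\ at most $C\sqrt{\ell_2}\,\lambda\,(\mathsf m_0\mathsf m_0')^{1/2}$, and $\sqrt{\ell_2}\,\lambda=\eps$. For the pairs $(a,a)$ and $(a',a')$ the drifts are non-positive, so the stopping does not occur. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:initial}
The following hold w.o.p.
\begin{enumerate}[label={\rm(\alph*)}]
\item No patch of any $H_\ell X_i$ vanishes, and $[e_i]=1+\eps$ for $\ell\ge b_1$.
\item For $\ell\le\ell_2$, $\|H_\ell X_i\|=1+\eps$, $\rho_\ell=1+\eps$ and $h_\ell=\eps$.
\item For $\ell\le\ell_0$ and $i\ne j$, $\theta_{ij}\ge c/\ell_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:window} gives $[v_k]=(1+\eps)\A^k[v_0]$. Starting at layer $0$ and using (A2), and then starting at layer $\ell-b_1$ and using \eqref{eq:mix}, we obtain (a). For (b), start at layer $0$, use the zero drifts in \eqref{eq:drifts} and average over the pixels.

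For (c), let $\eta=\ell_0^{-2}$. For two vectors with norms $r,r'$ and angle $\gamma$, define
\[
F=\Big(\frac1{rr'\omega}+\frac1{rr'\eta}\Big)^{-1},
\]
with $F=0$ if $rr'\omega=0$. Both $rr'$ and $rr'\omega$ are concave functions of the Gram matrix of the two vectors. The map $(s,t)\mapsto(1/s+1/t)^{-1}$ is concave and increasing, so $F$ is concave in the Gram matrix too. Let $F_\ell(x)$ be its value on the patches of $H_\ell X_i$ and $H_\ell X_j$ at $x$. Let $\hat F(x)$ be its value on the pixel vectors $y=H_{\ell+1}X_i(x)$ and $y'=H_{\ell+1}X_j(x)$. Concavity gives $F_{\ell+1}\ge\A\hat F$.

Fix $x$ with $\omega>0$. By homogeneity, take $r=r'=1$. The variable $|y-y'|^2$ has conditional mean $2(\omega-\psi)\ge\omega$, and differs from it by $\omega$ times a layer fluctuation. The variable $|y|^2-|y'|^2$ is $\sqrt\omega$ times a layer fluctuation. Hence, w.o.p.,
\begin{align*}
|y||y'|-y\cdot y'&=\tfrac12|y-y'|^2-\tfrac12(|y|-|y'|)^2=(\omega-\psi)\big(1+\xi'+O(\lambda^2)\big),\\
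|y||y'|&=1+\xi''+O(\lambda^2),
\end{align*}
where $\xi',\xi''$ are layer fluctuations. Also, by \eqref{eq:psi},
\[
\frac1{\omega-\psi}-\frac1\omega\le C\omega^{-1/2}\le C\sqrt\eta\,\Big(\frac1\omega+\frac1\eta\Big).
\]
Inserting these estimates in $\hat F$ and averaging over $x$, we obtain
\[
\av F_{\ell+1}\ge(1-C/\ell_0)\,(1+\xi_\ell-C\lambda^2)\av F_\ell
\]
for a layer fluctuation $\xi_\ell$. Since $\ell_0\lambda^2=\eps$, (P2) gives $\av F_\ell\ge c\av F_0$ for $\ell\le\ell_0$. By (A2) and (A3), $\av F_0\ge c\eta$. Finally, by Cauchy--Schwarz,
\[
\tfrac12\theta_{ij}^2\,\|H_\ell X_i\|\,\|H_\ell X_j\|\ge\av(rr'\omega)\ge\av F_\ell ,
\]
and (c) follows from (b).
\end{proof}

\begin{lemma}\label{lem:avg}
W.o.p., at every layer $\ell\ge\ell_0$, we have $\rho_\ell>0$ and $0<\theta_{ij}\le C/b_2$ for $i\ne j$. Moreover, for all directions $a,a'$ and at all pixels,
\[
[a,a']=\ip a{a'}+\eps,\qquad [e_i]-[e_j]=\eps\,\theta_{ij},
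\]
and the angle between the patches of $e_i$ and $e_j$ is $(1+\eps)\theta_{ij}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Start at a layer $\ell_*\ge b_1$ with $v_0=e_i$, $v_0'=e_j$ and $a=v-v'$. Put $\theta=\|a_0\|$ and $D^2=\max_x[a_0](x)\ge\theta^2$. For $k\le b_2$, Lemmas~\ref{lem:window} and~\ref{lem:initial} give $[v_k],[v_k']=1+\eps$ and $[a_k]\le2D^2$.

We have $[v_k]-[v_k']=[a_k,v_k]+[a_k,v_k']$. The two drifts on the right cancel, and the spatial average at $k=0$ is zero. By Lemma~\ref{lem:window} and \eqref{eq:mix},
\begin{equation}\label{eq:radial}
[v_k]-[v_k']=\eps\theta\qquad(b_1\le k\le b_2).
\end{equation}
In particular $\|v_k\|-\|v_k'\|=\eps\theta$. At layer $\ell_*+k$ we therefore have
\begin{equation}\label{eq:renorm}
e_i-e_j=(1+\eps)\,a_k+\eps\theta\,v_k',\qquad [e_i]-[e_j]=\eps\theta ,
\end{equation}
where the coefficients in the first identity do not depend on the pixel.

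\textbf{Step 2.} We show that all patch angles become small. Let $f_k=[a_k]=(r-r')^2+2rr'\omega$. By \eqref{eq:psi}, \eqref{eq:drifts} and \eqref{eq:radial},
\[
N_k(a,a)\le-c\,(f_k-\eps D^2)_+^{3/2}\qquad(b_1\le k<b_2).
\]
Lemma~\ref{lem:window}, started at layer $\ell_*+k$, gives $\A^{b_2-k}f_k\ge f_{b_2}-\eps D^2$. Apply the lemma from layer $\ell_*$ and use Jensen's inequality in each drift term. This gives
\[
0\le f_{b_2}\le2D^2-c\,(b_2-b_1)\,(f_{b_2}-\eps D^2)_+^{3/2}.
\]
Together with \eqref{eq:renorm}, it shows that the value of $D^2$ at layer $\ell_*+b_2$ is at most $\eps D^2+C(D^2/b_2)^{2/3}$. So $b_2$ layers replace $(b_2D)^2$ by at most $\frac12(b_2D)^2+C$. We always have $D\le C$, and $\ell_0/b_2$ is a positive power of $n$. Hence $D\le C/b_2$ at all layers beyond $\ell_0/2$. The same bound, with another constant, holds for all patch angles.

\textbf{Step 3.} Let $\ell\ge\ell_0$. The directions at layer $\ell-b_1$ are well defined, by Lemma~\ref{lem:initial} or by induction on $\ell$. Use two of them as initial values of signals $a,a'$. At a given pixel, their gates involve at most four pre-activations. Let $z$ be one of these. If they all have the same sign, channel $p$ contributes $(2/n)\one_{z>0}W^pa_k\,W^pa_k'$ to $a_{k+1}\cdot a'_{k+1}$. By (P1), \eqref{eq:w1} and Step 2,
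\[
|N_k(a,a')|\le\frac C{b_2}\sqrt{[a_k][a_k']}.
\]
Since $b_1/b_2=\eps$, Lemma~\ref{lem:window} and \eqref{eq:mix} give $[a_{b_1},a'_{b_1}]=\ip{a_0}{a_0'}+\eps$.

In particular, these signals keep their norms up to a factor $1+\eps$, and the propagated $w$ has inner product $\eps$ with the propagated $e$. With \eqref{eq:renorm}, this shows that $\theta_{ij}$ and $\rho$ change by a factor $1+\eps$, so they stay positive. It also shows that each direction at layer $\ell$ has the form $(1+\eps)a_{b_1}+\eps v_{b_1}$, where $v$ is a propagated $e_i$. The local inner product of two directions is thus within $\eps$ of a constant, and so within $\eps$ of its average. The last two claims follow from \eqref{eq:renorm} and the identity $2rr'\omega=[e_i-e_j]-(r-r')^2$.
\end{proof}

\subsection{Expansion of one layer}

Let $g_p=W^pe(0)/[e](0)^{1/2}$, where $W^p$ are the filters of layer $\ell+1$. If this patch vanishes, use a fixed unit patch instead. Define
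\[
\chi_\ell=\frac2n\sum_{p=1}^n\one\{g_p>0\},\qquad \nu_\ell=\frac2n\sum_{p=1}^n\phi(g_p)^2 .
\]
Given the past, the $g_p$ are independent standard Gaussians. The pairs $(\chi_\ell,\nu_\ell)$ are therefore independent and identically distributed. For a direction $a$ put
\[
\kappa(a)=\av_s\ip a{T_sa}^2\le1 .
\]
This is the sum of the squared shares of the energy of $a$ carried by its Fourier modes. It is small when $a$ is spread over many modes.

For a bounded $\sigma\ge0$ determined by the first $\ell$ layers, $\Z(\sigma)$ denotes a variable $Z$, determined by the first $\ell+1$ layers, such that
\[
|Z|\le C\lambda,\qquad|\E_\ell Z|\le\frac{C\sigma+\eps}n,\qquad \E_\ell Z^2\le\frac{C\sigma^2+\eps}n .
\]
By truncation, a layer fluctuation with conditional variance at most $(C\sigma^2+\eps)/n$ equals a $\Z(\sigma)$ w.o.p. By Cauchy--Schwarz and $\lambda^4=\eps/n$,
\begin{equation}\label{eq:rule}
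\text{a variable bounded by $C|\Z(\sigma)\,\Z(\sigma')|$ is a $\Z(\sigma\sigma')$.}
\end{equation}
Since $\chi_\ell-1$ and $\nu_\ell-1$ are of type $\Z(1)$, this rule controls the Taylor remainders below. For example, $\log(\chi_\ell+\Z(\sigma))=\log\chi_\ell+\Z(\sigma)$.

For $s\ne0$ we abbreviate
\[
\theta_s=\|T_se-e\|,\quad a_s=\frac{T_se-e}{\theta_s},\quad \alpha_s=\ip w{T_sw},\quad \beta_s=\ip w{a_s},\quad \sigma_s^2=\kappa(w)+\kappa(a_s).
\]

\begin{lemma}\label{lem:step}
Suppose that the conclusions of Lemma~\ref{lem:avg} hold at layer $\ell$. Then, w.o.p., the values at layer $\ell+1$ satisfy
\begin{align}
\log\frac{\|H_{\ell+1}X_i\|^2}{\|H_\ell X_i\|^2}&=\log\nu_\ell+\Z(0),\label{eq:sq}\\
\log\frac{\theta_{ij}^\new}{\theta_{ij}}&=\frac12\log\frac{\chi_\ell}{\nu_\ell}-\frac{\theta_{ij}}{3\pi}+\eps\theta_{ij}+\Z\big(\kappa(a_{ij})^{1/2}\big),\label{eq:st}\\
\log\frac{\rho_{\ell+1}^2}{\rho_\ell^2}&=\log\chi_\ell+\Z\big(\kappa(w)^{1/2}\big),\qquad
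h_{\ell+1}-h_\ell=\frac{\rho_\ell}{\|H_\ell X^1\|}\,\Z\big(\kappa(w)^{1/4}\big),\label{eq:sr}\\
\alpha_s^\new&=\alpha_s-\frac{\theta_s}\pi\big(\alpha_s+\beta_s\ip{T_sw}{a_s}\big)+\eps\theta_s+\Z(\sigma_s),\label{eq:sa}\\
\beta_s^\new&=\beta_s-\frac{2\theta_s}{3\pi}\beta_s+\eps\theta_s+\Z(\sigma_s).\label{eq:sb}
\end{align}
\end{lemma}

\begin{proof}
Write $a^+$ for a direction propagated through one layer as a signal, and $N$ for the drift at that layer.

\textbf{Step 1.} We claim that, for any two directions,
\begin{equation}\label{eq:ip}
\ip{a^+}{a'^+}=\chi_\ell\ip a{a'}+\av N(a,a')+\Z\big((\kappa(a)\kappa(a'))^{1/4}\big).
\end{equation}
The remainder is a layer fluctuation, so it is enough to bound its variance. The left side is an average of $n$ independent copies of a variable $Y$, one for each channel. The patch of $e_i$ at $x$ is the patch of $T_xe_i$ at $0$. By Lemma~\ref{lem:avg}, each pre-activation $We_i(x)$ therefore has the same sign as $g$, except with probability $\eps$. By H\"older's inequality,
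\[
\big\|Y-2\cdot\one_{g>0}\av(Wa\,Wa')\big\|_{L^2}=\eps .
\]
Thus $n$ times the variance of the remainder is at most $C\Var(\av(Wa\,Wa'))+\eps$.

Let $K_{aa'}$ be the cross-covariance kernel of $Wa$ and $Wa'$. By Wick's formula,
\[
\Var\big(\av(Wa\,Wa')\big)\le\|K_{aa}\|\,\|K_{a'a'}\|+\|K_{aa'}\|^2\le2\|K_{aa}\|\,\|K_{a'a'}\| .
\]
The last step is the matrix inequality $\|U^\top V\|_F^2\le\|U^\top U\|_F\|V^\top V\|_F$. By \eqref{eq:field} and Lemma~\ref{lem:avg}, $\|K_{aa}\|^2=\kappa(a)+\eps$. This proves \eqref{eq:ip}.

Similarly, $\|We_i(x)-g\|_{L^4}=\eps$ implies $\|e_i^+\|^2=\nu_\ell+\Z(0)$, which gives \eqref{eq:sq}.

\textbf{Step 2.} Let $a=a_{ij}$ and $\theta=\theta_{ij}$. By \eqref{eq:psi}, \eqref{eq:drifts} and Lemma~\ref{lem:avg}, $N(a,a)=-2\theta(1+\eps)/(3\pi)$. So \eqref{eq:ip} gives
\begin{equation}\label{eq:aplus}
\|a^+\|^2=\chi_\ell-\frac{2\theta}{3\pi}+\eps\theta+\Z\big(\kappa(a)^{1/2}\big).
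\end{equation}
Since $\ip a{e_i+e_j}=0$ and $N(a,e_i)+N(a,e_j)=0$, it also gives
\[
\frac{\|e_i^+\|^2-\|e_j^+\|^2}\theta=\ip{a^+}{e_i^++e_j^+}=\Z\big(\kappa(a)^{1/4}\big).
\]
Insert both estimates in the identity
\[
(\theta^\new)^2=\frac{\theta^2\|a^+\|^2-(\|e_i^+\|-\|e_j^+\|)^2}{\|e_i^+\|\,\|e_j^+\|}.
\]
Taking logarithms and using \eqref{eq:rule} proves \eqref{eq:st}.

\textbf{Step 3.} Put $\zeta=\ip{w^+}{e^+}/\|e^+\|^2$ and $\tilde w=w^+-\zeta e^+$. Then
\[
w^\new=\frac{\tilde w}{\|\tilde w\|},\qquad\rho_{\ell+1}=\rho_\ell\|\tilde w\|,\qquad h_{\ell+1}=h_\ell+\frac{\zeta\rho_\ell}{\|H_\ell X^1\|}.
\]
By \eqref{eq:drifts} and \eqref{eq:ip}, $\zeta=\Z(\kappa(w)^{1/4})$ and
\begin{equation}\label{eq:wplus}
\|\tilde w\|^2=\|w^+\|^2-\zeta^2\|e^+\|^2=\chi_\ell+\Z\big(\kappa(w)^{1/2}\big).
\end{equation}
This proves \eqref{eq:sr}.

\textbf{Step 4.} At a fixed pixel, apply (P1) with $z=We$, $z'=WT_se$, $A=Ww$ and $A'=WT_sw$. Lemma~\ref{lem:avg} gives $r,r'=1+\eps$, $r-r'=\eps\theta_s$ and $\gamma=(1+\eps)\theta_s$. Hence $\|\eta-Wa_s\|_{L^2}=\eps$, and
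\[
\E AA'=\alpha_s+\eps,\qquad A_g=\eps,\qquad A_\eta=\beta_s+\eps,\qquad A'_\eta=\ip{T_sw}{a_s}+\eps .
\]
By \eqref{eq:w3} and \eqref{eq:w2},
\begin{align*}
N(w,T_sw)&=-\E[AA'\one_\D]=-\frac{\theta_s}\pi\big(\alpha_s+\beta_s\ip{T_sw}{a_s}+\eps\big),\\
N(w,a_s)&=-\frac{\E[Az'\one_\D]}{\theta_s}=-\frac{\theta_s}\pi(\beta_s+\eps).
\end{align*}
We have $\ip{w^+}{T_{\pm s}e^+}=\zeta\|e^+\|^2+O(\theta_s)$ and $\ip{e^+}{a_s^+}=-\theta_s\|a_s^+\|^2/2$. Since $\zeta=\eps$, it follows that
\[
\ip{\tilde w}{T_s\tilde w}=\ip{w^+}{T_sw^+}+O(\zeta^2)+\eps\theta_s,\qquad
\ip{\tilde w}{a_s^+}=\ip{w^+}{a_s^+}+\eps\theta_s .
\]
The new values are $\alpha_s^\new=\ip{\tilde w}{T_s\tilde w}/\|\tilde w\|^2$ and $\beta_s^\new=\ip{\tilde w}{a_s^+}/(\|\tilde w\|\|a_s^+\|)$. Substitute \eqref{eq:ip}, \eqref{eq:aplus} and \eqref{eq:wplus}. The common factor $\chi_\ell$ cancels, and \eqref{eq:rule} gives \eqref{eq:sa} and \eqref{eq:sb}. In the latter, the numerator contributes $-\theta_s\beta_s/\pi$ and the denominator $+\theta_s\beta_s/(3\pi)$.
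\end{proof}

\subsection{Proofs for the angles and the Jacobian}

The variables $2\cdot\one\{g>0\}$ and $2\phi(g)^2$ have means $1$, variances $1$ and $5$, and covariance $1$. By (P3),
\begin{equation}\label{eq:donsker}
\Big(\prod_{k<nt}\chi_k,\ \prod_{k<nt}\nu_k\Big)\Rightarrow(\Gamma_t,Q_t).
\end{equation}
We compare all quantities with these two products, so the limits hold jointly. When we take the expectation of a non-negative process below, we set it to zero from the first layer at which one of the w.o.p.\ estimates fails. We also set the variables $\Z(\cdot)$ to zero after that layer. This changes the processes only on an event of vanishing probability.

\begin{proof}[Proof of Proposition~\ref{prop:angle}]
Define a comparison sequence by $1/\vartheta_0=0$ and
\[
\frac1{\vartheta_{\ell+1}}=\sqrt{\frac{\nu_\ell}{\chi_\ell}}\,\Big(\frac1{\vartheta_\ell}+\frac1{3\pi}\Big),
\qquad\text{so that}\qquad
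\frac1{\vartheta_\ell}=\frac1{3\pi}\sum_{k<\ell}\ \prod_{k\le k'<\ell}\sqrt{\frac{\nu_{k'}}{\chi_{k'}}}.
\]
By \eqref{eq:donsker} and continuous mapping, $1/(n\vartheta_{\lfloor nt\rfloor})\Rightarrow1/\Theta_t$. We shall show that $U_{ij}=\log(\theta_{ij}/\vartheta_\ell)$ is small.

\textbf{Step 1.} For $\ell\ge\ell_0$, equation \eqref{eq:st} can be written as
\[
\frac1{\theta_{ij}^\new}=e^{\Z(1)}\Big(\frac1{\theta_{ij}}+\frac{1+\eps}{3\pi}\Big).
\]
By Azuma's inequality, the exponents summed over any $k$ consecutive layers are w.o.p.\ $O(\sqrt{k/n}\,\log^2n)$. This is $\eps$ for $k\le\ell_2$, and $O(1)$ for $k\le n/\log^4n$. By Lemma~\ref{lem:initial}(c), $1/\theta_{ij}\le C\ell_0$ up to layer $\ell_0$. Solving the recursion gives $1/\theta_{ij}\le C\ell_1$ up to layer $\ell_1$, and
\begin{equation}\label{eq:early}
\theta_{ij}=(1+\eps)\frac{3\pi}\ell\quad(\ell_1\le\ell\le\ell_2),\qquad
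\theta_{ij}\le\frac{C\log^4n}\ell\quad(\ell\ge\ell_1).
\end{equation}
The first estimate also holds for $\vartheta_\ell$, so $U_{ij}=\eps$ at layer $\ell_1$. By the second, errors of the form $\eps\theta_{ij}$ can be written as $\eps/\ell$, and their sum over the layers is $\eps$.

\textbf{Step 2.} Let $\mathcal U$ be the mean of $U_{ij}^2$ over all pairs $i\ne j$. We claim that
\begin{equation}\label{eq:kappa}
\kappa(a_{ij})\le C\big(U_{ij}^2+\mathcal U+|G|^{-1}\big).
\end{equation}
Since $\kappa\le1$, we may assume that $|U_{ij}|\le1$ and $\mathcal U\le1/(4P)$. The distances are invariant under a common translation of both indices. So, for every $k$, the mean of $U_{kk'}^2$ over $k'\ne k$ is at most $P\mathcal U$. In particular, at least three quarters of the points $e_{k'}$ lie within $3\vartheta_\ell$ of $e_k$. Any two of these sets intersect, so all distances are at most $6\vartheta_\ell$. Consequently
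\[
|\theta_{kk'}^2-\vartheta_\ell^2|\le C\vartheta_\ell^2\,|U_{kk'}|\qquad(k\ne k').
\]
Writing $i+s$ for the translate of the index $i$, we have
\[
\ip{a_{ij}}{T_sa_{ij}}=\frac{\theta_{i,j+s}^2+\theta_{j,i+s}^2-\theta_{i,i+s}^2-\theta_{j,j+s}^2}{2\theta_{ij}^2}.
\]
Subtract $\vartheta_\ell^2$ from each of the four squared distances, square, and average over $s$. For at most three values of $s$, one of the four pairs has equal indices, and these values contribute at most $3/|G|$. This proves \eqref{eq:kappa}.

\textbf{Step 3.} Since $\theta_{ij}=\eps$, equation \eqref{eq:st} gives
\[
U_{ij}^\new=U_{ij}-\log\frac{3\pi+\theta_{ij}}{3\pi+\vartheta_\ell}+\frac\eps\ell+\Z\big(\kappa(a_{ij})^{1/2}\big)\qquad(\ell\ge\ell_1).
\]
The logarithm lies between $0$ and $U_{ij}$. Squaring and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:energy}
\E_\ell(U_{ij}^\new)^2\le U_{ij}^2+\frac Cn\big(U_{ij}^2+\mathcal U+|G|^{-1}\big)+\frac\eps\ell(1+U_{ij}^2).
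\end{equation}
Apply Gronwall's inequality to $\max_{i\ne j}\E U_{ij}^2$, and then use \eqref{eq:kappa} again. For all $\ell\ge\ell_1$ and $i\ne j$,
\begin{equation}\label{eq:white}
\E U_{ij}^2+\E\kappa(a_{ij})\le C|G|^{-1}+\eps .
\end{equation}

A non-negative process with $\E_\ell V_{\ell+1}\le V_\ell+I_\ell$, where $I_\ell\ge0$ is determined by the first $\ell$ layers, satisfies the maximal inequality $\PP(\max_\ell V_\ell>y)\le(\E V_{\ell_1}+\sum_\ell\E I_\ell)/y$. By \eqref{eq:energy} and \eqref{eq:white}, for each pair, $\max_{\ell\ge\ell_1}|U_{ij}|\to0$ in probability.

Beyond layer $\ell_1$, the ratio of the angle to the chord $\theta_{ij}$ is $1+\eps$. Before that layer, the reciprocals of $n\vartheta_\ell$ and of $n$ times the angle are both $\eps$. This proves the convergence.

\textbf{Step 4.} Equation \eqref{eq:sde} follows by differentiating $\log\Theta_t=\log(3\pi R_t)-\log\int_0^tR_s\,ds$. By time reversal, $3\pi/\Theta_t$ has the law of $\int_0^te^{B_s-s}ds$. The identity of Dufresne (1990) states that, for $b>0$, the variable $\int_0^\infty e^{B_s-bs}ds$ has the law of $2/Y$, where $Y$ is gamma with shape $2b$ and scale $1$. Taking $b=1$ gives the last claim.
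\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jac}]
\textbf{Step 1.} We show that $w$ spreads over many modes. Let $\mathcal E_s=\alpha_s^2+\beta_s^2\le2$, and let $\mathcal E$ be its mean over $s\ne0$. Then $\kappa(w)\le\mathcal E+|G|^{-1}$. The drifts in \eqref{eq:sa} and \eqref{eq:sb} change $\mathcal E_s$ by at most
\[
-\frac{2\theta_s}\pi\big(\alpha_s^2-|\alpha_s\beta_s|\big)-\frac{4\theta_s}{3\pi}\beta_s^2+\eps\theta_s\le-\frac{\theta_s}{3\pi}\mathcal E_s+\eps\theta_s .
\]
Therefore, for $\ell\ge\ell_1$,
\[
\E_\ell\,\mathcal E_s^\new\le\Big(1-\frac{\theta_s}{3\pi}\Big)\mathcal E_s+\frac Cn\big(\mathcal E_s+\mathcal E+\kappa(a_s)+|G|^{-1}\big)+\frac\eps\ell .
\]
Between layers $\ell_1$ and $\ell_2$, \eqref{eq:early} gives $\theta_s/(3\pi)\ge1/(2\ell)$. So at layer $\ell_2$,
\[
\E\mathcal E\le C(\ell_1/\ell_2)^{1/2}+C\ell_2/n+\eps=\eps .
\]
After layer $\ell_2$, drop the negative term, average over $s$, and use \eqref{eq:white} and Gronwall's inequality. This yields
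\begin{equation}\label{eq:whitew}
\E\kappa(w)\le C|G|^{-1}+\eps\qquad(\ell\ge\ell_2).
\end{equation}

\textbf{Step 2.} Suppose that $n^{-1}\sum_\ell\E\sigma_\ell^2\to0$. Then the partial sums of variables $\Z(\sigma_\ell)$ tend to zero uniformly, in probability. This follows from Doob's inequality for the centred parts and Cauchy--Schwarz for the conditional means.

Up to layer $\ell_2$, both products in \eqref{eq:donsker} are $1+\eps$ by (P2), and Lemma~\ref{lem:initial}(b) applies. After that layer we sum \eqref{eq:sq} and \eqref{eq:sr} and use \eqref{eq:whitew}. We obtain, uniformly in $\ell$ and in probability,
\[
\log\|H_\ell X^\mu\|^2-\sum_{k<\ell}\log\nu_k\to0,\qquad \log\rho_\ell^2-\sum_{k<\ell}\log\chi_k\to0 .
\]
In particular, $\max_\ell\rho_\ell/\|H_\ell X^1\|$ is bounded in probability. Stopping when this ratio exceeds a large constant, the second part of \eqref{eq:sr} gives $\max_\ell|h_\ell|\to0$ in probability. By \eqref{eq:dec}, for $u$ orthogonal to $X^1$,
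\[
\|J_\ell u\|^2-\prod_{k<\ell}\chi_k\to0,\qquad\ip{J_\ell u}{H_\ell X^1}\to0 ,
\]
uniformly and in probability. A general unit direction is $cX^1+\sqrt{1-c^2}\,u$ with such a $u$ and $c\to c_*$. The Jacobian maps it to $cH_\ell X^1+\sqrt{1-c^2}\,J_\ell u$. The three stated limits now follow from \eqref{eq:donsker}.

\textbf{Step 3.} The mean in the last statement does not depend on the basis, so we use directions supported on one pixel. Along any sequence of these, $c_*=0$, and $\|J_\ell u\|^2-\prod_{k<\ell}\chi_k\to0$ in probability. Both terms have second moment at most $(1+C/n)^\ell$, so the difference tends to zero in $L^1$. The sequence was arbitrary, so this convergence is uniform over the basis. Averaging over the basis completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

F.~Bassetti, L.~Ladelli and P.~Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv:2411.15267, 2024.

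F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore and P.~Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. \emph{Journal of Machine Learning Research}, 26, 2025.

F.~Bassetti, V.~De Palma and L.~Ladelli. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023, 2026.

Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

D.~Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scandinavian Actuarial Journal}, 1990.

S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

A.~Garriga-Alonso, C.~Rasmussen and L.~Aitchison. Deep convolutional networks as shallow Gaussian processes. \emph{ICLR}, 2019.

B.~Hanin. Which neural net architectures give rise to exploding and vanishing gradients? \emph{NeurIPS}, 2018.

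B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376, 2020.

B.~Hanin and D.~Rolnick. How to start training: the effect of initialization and architecture. \emph{NeurIPS}, 2018.

S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.

K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.

C.~Jakub and M.~Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. \emph{Journal of Machine Learning Research}, 25, 2024.

C.~Kogler, T.~Schwarz and S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

M.~Li and M.~Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{Transactions on Machine Learning Research}, 2024.

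M.~Li, M.~Nica and D.~Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. \emph{NeurIPS}, 2021.

M.~Li, M.~Nica and D.~Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

M.~Matveev, P.~Esser, G.~Kutyniok and M.~Seleznova. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.

R.~Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

L.~Noci et al. The shaped Transformer: attention models in the infinite depth-and-width limit. \emph{NeurIPS}, 2023.

R.~Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. \emph{ICLR}, 2019.

R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

L.~Xiao, Y.~Bahri, J.~Sohl-Dickstein, S.~Schoenholz and J.~Pennington. Dynamical isometry and a mean field theory of CNNs. \emph{ICML}, 2018.

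\endgroup
\end{document}
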